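\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[letterpaper,hmargin=0.95in,vmargin=1.1in]{geometry}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ON}}
\newcommand{\LI}{\mathrm{LI}}
\newcommand{\SEC}{\mathrm{SEC}}

\begin{document}

\title{A Short Proof for Online Budget Allocation\\over the Integer Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online budgeted influence maximization, agents arrive in random order, and each must be given her share of a common budget on arrival. The objective is monotone and submodular over the integer lattice. Avigdor-Elgrabli, Blocq, Gamzu and Orda proved that this problem has a $1/(15e)$-competitive algorithm. We give a short proof of their theorem, in the same generality and with the same constant.

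The algorithm learns a price from one side of a random partition of the agents and spends its budget on the other. We analyze each run together with the run in which the two sides trade places. One of these runs learns from the weaker side, and so its price cannot be too high. As a result, the proof needs no concentration inequality and no case analysis.
\end{abstract}

\section{Introduction}
Influence maximization asks which members of a social network should be recruited to start a large cascade~\cite{KKT03}. An advertiser usually has a second decision to make, namely, how much to spend on each recruit~\cite{AGT12}. The objective then becomes a function of an integer vector, and in natural models it is monotone and submodular over the integer lattice~\cite{SKIK14}.

Avigdor-Elgrabli, Blocq, Gamzu and Orda~\cite{ABGO15} studied this problem both offline and online. For the online setting, think of a store that meets its customers one at a time and must settle each customer's discount before seeing the next. Their main theorem~\cite[Thm.~4.1]{ABGO15} says that if the order is random, then a $1/(15e)$ fraction of the optimal influence can be secured in expectation. That theorem is the subject of this note.

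\subsection{Our results}
We keep the algorithm of~\cite{ABGO15}, apart from two numerical parameters, and replace its analysis. The algorithm randomizes between the classical secretary rule and a threshold rule. The latter observes a random half $L$ of the agents and allocates to the other half $R$. Let $F(S)$ be the optimum over the agents in $S$, let $\opt$ be the overall optimum, and let $M$ be the largest value obtainable from one agent. The proof consists of two facts:
\begin{enumerate}
\itemsep0em
\item If $F(L)\le F(R)$, the threshold rule collects at least $F(L)/2-M$.
\item The expectation of $\min\{F(L),F(R)\}$ is at least $(\opt-M)/4$.
\end{enumerate}
Either side of a partition is equally likely to be the observed one. Hence the threshold rule collects at least $(\opt-9M)/16$ in expectation, and the secretary rule makes up for the term $9M$.

By comparison, the proof in~\cite{ABGO15} bounds the threshold rule on every sample, with cases and subcases according to whether the algorithm spends half of the budget and whether the optimum gives half of it to one agent. That bound degrades both when the sample is too weak and when it is too strong. It is therefore averaged by applying Chebyshev's inequality and integrating against a worst-case distribution, after which one more case distinction and a minimization over $M/\opt$ are needed. None of these steps appears here. We prove everything that we use, including the classical secretary bound.

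\subsection{Related work}
When each agent has a fixed cost and is either selected or rejected, the problem is the submodular knapsack secretary problem of Bateni, Hajiaghayi and Zadimoghaddam~\cite{BHZ13}. Feldman, Naor and Schwartz~\cite{FNS11} obtained the ratio $1/(20e)$ for it, and their approach is the basis of~\cite{ABGO15}. From these two papers we take the algorithm, the comparison of rejected amounts with the price, and the division of the optimum into fixed weights. The product computed in Lemma~\ref{lem:split} carries the same second-moment information as their variance bound, but we use it directly and never pass to a tail estimate.

Klimm and Knaack~\cite{KK26} recently obtained the better ratio $1/\sqrt e-1/2-o(1)\approx 0.107$ for a set-function problem that contains submodular knapsack secretary. Building on Kesselheim and T\"onnis~\cite{KT17}, they solve a new offline problem in every round after the sample. Their analysis measures each tentative choice against the tentative choices of later rounds, in order to separate its value from the probability that the budget has run out. Their theorem is not stated for variable amounts drawn from a shared budget. We do not compete with their constant. Our argument has no round-by-round probabilistic analysis, and its bound for the threshold rule holds for every order of the unobserved agents.

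Reasoning about the weaker half of a random partition is an idea from mechanism design. Goldberg et al.~\cite{GHKSW06} analyze a sampling auction through the expected minimum of the optimal revenues of two halves. Bei et al.~\cite[Lem.~2.1]{BCGL12} show for subadditive functions that, with probability at least $1/2$, both halves are worth essentially $(\opt-M)/4$ or more. Their lemma has been used for online mechanisms~\cite{AKS19}, and has been combined with the symmetry of the halves to make the sample the weaker one (see, e.g.,~\cite{NPS25}). In expectation it gives half of the second fact above, and the resulting ratio would fall short of $1/(15e)$. Our contribution is to observe that this symmetry, together with bounding the minimum by a product, proves the theorem of~\cite{ABGO15} at full strength.

\section{Preliminaries}
An instance has agents $[n]=\{1,\dots,n\}$, a budget $B\in\bbN_+$, capacities $c\in\bbN_+^n$, and an influence function $f:\bbN^n\to\mathbb{R}_+$. Write $|x|=\sum_i x_i$, and let $\chi_i$ be the $i$th unit vector. The symbols $\le$, $\vee$ and $\wedge$ stand for coordinate-wise order, maximum and minimum. An allocation $x\in\bbN^n$ is \emph{feasible} if $x\le c$ and $|x|\le B$. Truncating the capacities, we may assume that $c_i\le B$ for all $i$.

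\begin{definition}
The function $f$ is \emph{monotone} if $x\le y$ implies $f(x)\le f(y)$. It is \emph{submodular over the integer lattice} if $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$ for all $x,y\in\bbN^n$.
\end{definition}

We assume these two properties throughout. We do not assume that $f$ is concave along any coordinate. We may take $f(0)=0$, since a competitive ratio for $f-f(0)$ implies the same ratio for $f$. For $S\subseteq[n]$, define
$$
F(S)=\max\{f(x): x \text{ is feasible and } x_i=0 \text{ for all } i\notin S\}.
$$
Let $\opt=F([n])$ and $M=\max_i f(c_i\chi_i)$. There is nothing to prove when $\opt=0$, so we assume $\opt>0$. Submodularity enters only through the following standard inequality (cf.~\cite[Lem.~2.2]{SKIK14}).

\begin{lemma}\label{lem:marginal}
If $u\le v$ and $0\le k\le c_i$, then
$$
f(v\vee k\chi_i)-f(v)\;\le\; f(u\vee k\chi_i)-f(u)\;\le\; M.
$$
\end{lemma}
\begin{proof}
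The vectors $v$ and $u\vee k\chi_i$ have maximum $v\vee k\chi_i$ and minimum at least $u$. Thus $f(v)+f(u\vee k\chi_i)\ge f(v\vee k\chi_i)+f(u)$, which is the first inequality. Applying it to the pair $0\le u$ bounds the middle term by $f(k\chi_i)\le M$.
\end{proof}

\section{The Online Model}
The instance is fixed in advance, and the agents arrive in uniformly random order. The algorithm knows $n$ and $B$. When agent $i$ arrives, it learns $c_i$, may evaluate $f$ on vectors supported on the agents seen so far, and must fix the amount $b_i$ permanently. The final allocation $b$ has to be feasible. The algorithm is \emph{$\rho$-competitive} if $\E[f(b)]\ge\rho\cdot\opt$ on every instance, where the expectation is over the order and the algorithm's coins. As in~\cite{ABGO15}, running time is not restricted.

\begin{theorem}[\cite{ABGO15}]\label{thm:main}
Online budgeted influence maximization admits a randomized $1/(15e)$-competitive algorithm.
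\end{theorem}

The algorithm has two components. The first is the \emph{light influence} rule of~\cite{ABGO15}, with its price parameter set to $1/2$. It is given as Algorithm~\ref{alg:li}. The amount $k=0$ is always eligible, so the rule is well defined, and its output is feasible by construction.

\begin{algorithm}[ht]
\DontPrintSemicolon
Draw $m\sim\mathrm{Binomial}(n,1/2)$, and allocate nothing to the first $m$ agents\;
$L\leftarrow$ the set of these agents;\quad $R\leftarrow[n]\setminus L$;\quad $p\leftarrow F(L)/(2B)$;\quad $b\leftarrow 0$\;
\For{\emph{each agent $i\in R$, on her arrival}}{
Call $k\in\{0,\dots,c_i\}$ \emph{worthwhile} for $i$ if $f(b\vee k\chi_i)-f(b)\ge pk$\;
$k\leftarrow$ the largest worthwhile amount with $|b|+k\le B$\;
$b\leftarrow b\vee k\chi_i$\;
}
\textbf{return} $b$
\caption{Light Influence\label{alg:li}}
\end{algorithm}

The second component is the classical secretary rule~\cite{Dynkin63}, run on the values $f(c_i\chi_i)$. It selects at most one agent and gives her the full amount $c_i$. With probability at least $1/e$ it obtains the value $M$ (Lemma~\ref{lem:secretary}).

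The complete algorithm runs the first component with probability $2/5$ and the second with probability $3/5$. We write $\LI$, $\SEC$ and $\alg$ for the values obtained by the two components and by the complete algorithm, respectively.

\subsection{Analysis}
The first lemma is deterministic. It says that a price learned from the weaker side is a good one.

\begin{lemma}\label{lem:price}
If $F(L)\le F(R)$, then for every arrival order of $R$, the output $b$ of Algorithm~\ref{alg:li} satisfies $f(b)\ge F(L)/2-M$.
\end{lemma}
\begin{proof}
Suppose that $f(b)+M<F(L)/2=pB$. Let $b^i\le b$ be the allocation just before agent $i\in R$ arrives. Only worthwhile amounts are ever allocated, so $f(b^i)\ge p|b^i|$. If $k$ is worthwhile for $i$, then by Lemma~\ref{lem:marginal} and monotonicity,
$$
p\,(|b^i|+k)\le f(b^i\vee k\chi_i)\le f(b)+M<pB.
$$
Thus every worthwhile amount fits in the budget, and $b_i$ is the largest worthwhile amount for $i$.

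Let $x$ attain $F(R)$, and raise $b$ to $b\vee x$ one coordinate at a time. If $x_i>b_i$, then $x_i$ was not worthwhile for $i$. By Lemma~\ref{lem:marginal}, raising this coordinate gains at most $f(b^i\vee x_i\chi_i)-f(b^i)<px_i$. Since $|x|\le B$, we reach the contradiction
\[
F(R)\le f(b\vee x)\le f(b)+pB<2pB=F(L). \qedhere
\]
\end{proof}

Next we bound the value of the weaker side. A given set of size $s$ equals $L$ with probability $2^{-n}\binom ns/\binom ns=2^{-n}$. In other words, the agents are assigned to $L$ and $R$ by independent fair coins.

\begin{lemma}\label{lem:split}
$\E[\min\{F(L),F(R)\}]\ge(\opt-M)/4$.
\end{lemma}
\begin{proof}
Fix an optimal allocation. Build it from $0$ by giving the agents $1,\dots,n$ their amounts in turn, and let $w_i$ be the gain at agent $i$. Then $\sum_i w_i=\opt$ and $0\le w_i\le M$. If we skip the agents outside a set $S$, the allocation stays feasible, and by Lemma~\ref{lem:marginal} the remaining gains do not decrease. Hence $F(S)\ge\sum_{i\in S}w_i$.

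Both $F(L)$ and $F(R)$ lie in $[0,\opt]$, and $\Pr[i\in L,\ j\in R]=1/4$ for $i\ne j$. Therefore
\begin{align*}
\opt\cdot\E[\min\{F(L),F(R)\}]
&\ge\E[F(L)F(R)]
\ge\E\Big[\sum_{i\in L}\sum_{j\in R}w_iw_j\Big]\\
&=\frac14\sum_i w_i(\opt-w_i)
\ge\frac{\opt\,(\opt-M)}{4}. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g(S)=\E[\LI\mid L=S]\ge0$. For any partition $(L,R)$, Lemma~\ref{lem:price} applies when the side with the smaller value of $F$ is the observed one, and to either side in case of a tie. So
$$
g(L)+g(R)\ge\tfrac12\min\{F(L),F(R)\}-M.
$$
The sets $L$ and $R$ have the same distribution, so the left side has expectation $2\,\E[\LI]$. By Lemma~\ref{lem:split},
$$
2\,\E[\LI]\ge\frac{\opt-M}{8}-M,
\qquad\text{that is,}\qquad
\opt\le16\,\E[\LI]+9M.
$$
Finally, $16<6e$ and $M\le e\,\E[\SEC]$, whence
\[
\opt\le 6e\,\E[\LI]+9e\,\E[\SEC]
=15e\left(\tfrac25\,\E[\LI]+\tfrac35\,\E[\SEC]\right)
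=15e\,\E[\alg]. \qedhere
\]
\end{proof}

\appendix
\section{Additional details}
We recall the classical secretary bound~\cite{Dynkin63} with its well-known continuous-time proof (see, e.g.,~\cite{FNS11}), which is valid for every $n$.

\begin{lemma}\label{lem:secretary}
When $n$ values arrive in uniformly random order and $n$ is known, there is an online rule that selects at most one of them, and selects a largest one with probability at least $1/e$.
\end{lemma}
\begin{proof}
Break ties by independent uniform labels. Draw $n$ independent uniform times in $[0,1]$ and assign them to the arrivals in increasing order. This makes the times of the agents independent and uniform. Select the first agent after time $1/e$ who beats all her predecessors.

Suppose that the best agent arrives at time $t>1/e$. She is selected if she has no predecessor, or if her best predecessor arrives by time $1/e$. Given any nonempty set of predecessors, the time of the best of them is uniform in $[0,t]$. The success probability is therefore at least $\int_{1/e}^1\frac{dt}{et}=\frac1e$.
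\end{proof}

\end{document}
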